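# The Limits of Aggregating Symmetric Benders Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetries of a Benders master problem turn each cut into a pool of cuts. When a product of symmetric groups acts on $n$ binary variables, Hojny and Roy replace every pool by one inequality in $n$ auxiliary variables that all pools share. We ask which other groups admit such an aggregation, and how many variables it takes.

For the column symmetries of an $m\times n$ matrix, we determine the minimum number of variables exactly. For fixed $m$, it is asymptotic to $n^{2^m-1}/(2^m-1)!$, the cost of tabulating all orbits. For a transitive group on $n$ variables whose largest alternating section has degree $t$, we prove the lower bound $(2+t^2/n)^{\Omega(n/t)}$, which is optimal up to the constant in the exponent. As a consequence, polynomially many variables suffice for a transitive group exactly when it contains the even column permutations of boundedly many matrices that have boundedly many rows and partition the variables. The lower bounds hold for arbitrary linking constraints.

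## 1 Introduction

Benders decomposition (BD) with binary decisions leads to master problems

$$
\min\{c^\top x+z : Ax\le b,\ \ \alpha^\top x+\beta\le z \text{ for } (\alpha,\beta)\in\mathcal I,\ \ x\in\{0,1\}^n\},
$$

whose cuts $(\alpha,\beta)$ are discovered one at a time. Suppose that a subgroup $\Pi$ of the symmetric group $\mathcal S_n$ acts on this problem by permuting the coordinates of $x$. Each cut then comes with a *pool* of valid cuts $\alpha^\top\pi(x)+\beta\le z$, $\pi\in\Pi$. The pool is equivalent to

$$
h_x(\alpha)+\beta\le z,\qquad\text{where}\quad h_x(\alpha):=\max_{\pi\in\Pi}\alpha^\top\pi(x). \tag{1}
$$

Hojny and Roy [11], building on Riise et al. [19], linearize (1) when $\Pi$ is the product of the symmetric groups on the classes $G$ of a partition of $[n]:=\{1,\dots,n\}$. Let $\zeta_G^k$ indicate that $x$ has at least $k$ ones in $G$, and let $\alpha_G^k$ be the $k$-th largest coefficient on $G$. Then (1) becomes

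$$
\sum_G\sum_{k=1}^{|G|}\alpha_G^k\zeta_G^k+\beta\le z. \tag{2}
$$

The $n$ new variables are created before any cut is known, and each pool costs a single inequality. This is the fastest approach on two of the three test sets in [11].

For the column symmetries of a matrix, (2) applies only to cuts that involve one row. General pools can still be separated in polynomial time by solving an assignment problem [3]. The dual of that problem even describes each pool compactly, but it needs new variables for every cut. This leads to two questions.

**(Q1)** *How many shared variables are needed to aggregate cuts under column symmetries?*

**(Q2)** *For which groups do polynomially many shared variables suffice?*

In machine learning, $h_x(\alpha)$ is known as a max filter [5]. It factors as in (2) for every finite reflection group [15], and among finite groups only these make it a positive definite kernel [16]. Those results concern real vectors $x$ and give no lower bounds on the cube.

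Our questions turn out to concern linear relations among support functions of 0/1-polytopes. Minkowski decompositions of such polytopes are understood [10], but signed relations are plentiful [1]. Counting the orbits of $\Pi$ on $\{0,1\}^n$, as Babai and Pyber do [2], therefore does not answer the questions. For instance, (2) handles a product of $n/2$ copies of $\mathcal S_2$ with $n$ variables, although there are $3^{n/2}$ orbits.

**Outline.** Section 2 defines aggregations and shows that (2) is optimal. It also shows that no group with different orbits gets by with $n$ variables. Section 3 answers (Q1) by an exact formula (Theorem 7). For square matrices, it further proves that polynomially many inequalities per pool do not help if the LP bound of the pool is to be kept (Theorem 9). Section 4 answers (Q2) for all transitive groups (Theorem 10 and Corollary 11). Its lower bound extends the Babai–Pyber bound, for transitive groups, from the number of orbits to the number of linearly independent orbits. Section 5 discusses assignment problems and conflict cuts. The group-theoretic lemmas are proved in Appendix A, using published results that rely on the classification of finite simple groups.

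## 2 Cut Aggregation

We first isolate the property of (2) that we want to generalize.

**Definition 1.** An *aggregation* for $\Pi\le\mathcal S_n$ with $d$ variables consists of a map $\zeta\colon\{0,1\}^n\to\mathbb R^d$ and affine functions $L_\alpha\colon\mathbb R^d\to\mathbb R$ such that

$$
L_\alpha(\zeta(x))=h_x(\alpha)\qquad\text{for all } \alpha\in\mathbb R^n,\ x\in\{0,1\}^n .
$$

The least possible $d$ is denoted by $\operatorname{agg}(\Pi)$.

The pool of $(\alpha,\beta)$ is then replaced by $L_\alpha(\zeta)+\beta\le z$. Original variables that appear in these inequalities count as coordinates of $\zeta$. The constraints linking $\zeta$ to $x$ may have any size and form. We write $N(\Pi)$ for the number of orbits of $\Pi$ on $\{0,1\}^n$.

**Observation 2.** We have $\operatorname{agg}(\Pi)=\dim\operatorname{span}\{h_x: x\in\{0,1\}^n\}<N(\Pi)$.

Indeed, $h_0=0$, so $h_x(\alpha)=L_\alpha(\zeta(x))-L_\alpha(\zeta(0))$. Hence $h_x$ lies in the span of the $d$ coefficients of $L_\alpha$, viewed as functions of $\alpha$. Conversely, we can take for $\zeta(x)$ the coordinates of $h_x$ in a basis of the span.

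**Remark 3.** Two natural relaxations of Definition 1 do not change $\operatorname{agg}(\Pi)$.

First, we may admit only nonnegative integral $\alpha$. A linear relation among the $h_x$ on such vectors extends to $\mathbb R^n$ by homogeneity, continuity, and the identity $h_x(\alpha+\lambda\mathbf 1)=h_x(\alpha)+\lambda h_x(\mathbf 1)$.

Second, the linking constraints may allow several $\zeta$ for one $x$, provided that every finite list of pools is modeled correctly. To see this, choose finitely many $\alpha$ whose functions $x\mapsto h_x(\alpha)$ span all such functions. Given $x$, set $\beta=-h_x(\alpha)$ for each of them. Some allowed $\zeta$ satisfies all the resulting inequalities with $z=0$. Each is tight, since otherwise it would, on its own, admit a value $z<0$. We take this $\zeta$ as $\zeta(x)$.

**Proposition 4.** Every $\Pi\le\mathcal S_n$ satisfies $\operatorname{agg}(\Pi)\ge n$. Equality holds if and only if $\Pi$ has the same orbits on $\{0,1\}^n$ as $\prod_G\mathcal S_G$, where $G$ ranges over the orbits of $\Pi$ on $[n]$.

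*Proof.* Fix an ordering $i_1,\dots,i_n$ of $[n]$, and let $x^k$ be the indicator vector of $\{i_1,\dots,i_k\}$. On the cone $\alpha_{i_1}\ge\dots\ge\alpha_{i_n}$, we have $h_{x^k}(\alpha)=\alpha_{i_1}+\dots+\alpha_{i_k}$. These $n$ functions are linearly independent.

If $\operatorname{agg}(\Pi)=n$, they form a basis, so every $h_x$ is linear on every such cone. All edges of

$$
P_x:=\operatorname{conv}\{\pi(x):\pi\in\Pi\}
$$

are then parallel to differences of unit vectors. Hence $P_x$ is a matroid base polytope [8].

Suppose that $x$ and $x'$ have equally many ones in each $G$. Their averages over $\Pi$ coincide, so $P_x\cap P_{x'}\ne\emptyset$. The intersection of two matroid base polytopes is integral [7]. It therefore contains a binary point, and this point lies in both orbits. The converse follows from (2). ∎

**Edges of orbit polytopes.** The function $h_x$ is the support function of $P_x$. Let $P_x^\alpha$ be the face of $P_x$ on which $\alpha$ is maximized. The *directions* of an edge $[y,y']$ are $\pm(y-y')$. Our lower bounds use the fact that, in a linear relation, every kink of one function must be cancelled by another function.

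**Lemma 5.** Suppose that $\sum_x c_xh_x$ is a linear function, where the $x$ lie in distinct orbits and all $c_x\ne0$. If $P_x^\alpha$ has an edge with direction $e$ for some $x$ in the sum, then so does $P_{x'}^\alpha$ for another $x'$ in the sum.

*Proof.* The normal cone of the edge contains $\alpha$ and is full-dimensional in $e^\perp$. Choose $\alpha'$ in its relative interior, orthogonal to no nonzero $\{0,\pm1\}$-vector other than $\pm e$. Choose it so close to $\alpha$ that $P_{x'}^{\alpha'}\subseteq P_{x'}^\alpha$ for all $x'$.

The function $h_x$ is not differentiable at $\alpha'$, so neither is some other $h_{x'}$. Thus $P_{x'}^{\alpha'}$ is not a vertex. By the choice of $\alpha'$, it is an edge with direction $e$. ∎

Call $\alpha$ *generic* if its entries are linearly independent over $\mathbb Q$. Given $\alpha$ and $u\in\{0,\pm1\}^n$, call $\lambda\in\mathbb R$ a *breakpoint* of $x$ if $P_x^{\alpha+\lambda u}$ is not a vertex.

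**Lemma 6.** Let $\alpha$ be generic. At a breakpoint $\lambda$ of $x$, the face $P_x^{\alpha+\lambda u}$ is an edge $[y,y']$ with $u^\top y<u^\top y'$, and $y-y'$ is determined by $\lambda$ alone. All $x\in\{0,1\}^n$ together have at most $\operatorname{agg}(\Pi)^2$ breakpoints.

*Proof.* Let $e\ne0$ be the difference of two vertices of the face. Genericity gives $u^\top e\neq0$. The equation $\lambda=-\alpha^\top e/u^\top e$ then determines the rational vector $e/u^\top e$. Since $e\in\{0,\pm1\}^n$, it determines $e$ up to sign. This proves the first claim.

It follows that the breakpoints of $x$ are the kinks of the convex function $\lambda\mapsto h_x(\alpha+\lambda u)$. This function has at most $n+1$ slopes, and hence at most $n$ kinks. Choose a basis among the $h_x$. Every breakpoint is a breakpoint of a basis element, so there are at most $n\operatorname{agg}(\Pi)\le\operatorname{agg}(\Pi)^2$ of them. ∎

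## 3 Column Symmetries

In this section, the variables form a matrix $X\in\{0,1\}^{m\times n}$ with columns $X_1,\dots,X_n$. The coefficients of a cut form a real matrix $A$ of the same size. Let $\Pi_{m,n}$ be the group of all column permutations. We call the members of the orbit of $X$ its *arrangements*.

An orbit is described by the vector $\nu$ that counts the occurrences of each column $v\in\{0,1\}^m$. We can tabulate all orbits with binary variables $y_{jv}$ and $\zeta_\nu$:

$$
X_j=\sum_v v\,y_{jv},\qquad \sum_v y_{jv}=1,\qquad \sum_j y_{jv}=\sum_\nu\nu_v\zeta_\nu,\qquad\sum_\nu\zeta_\nu=1. \tag{3}
$$

Every invariant function of $X$ is linear in the $\binom{n+2^m-1}{n}$ variables $\zeta_\nu$. For fixed $m$, this tabulation is asymptotically optimal.

**Theorem 7.** For all $m,n\ge1$,

$$
\operatorname{agg}(\Pi_{m,n})=m-1+\sum_{i=0}^m(-1)^i\binom mi\binom{n+2^{m-i}-1}{n}.
$$

One row thus needs $n$ variables, and two rows need $\binom{n+3}{3}-2n$. A $3\times7$ matrix already needs $3097$. The theorem rests on the following independence statement.

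**Proposition 8.** Consider nonzero binary matrices $X$ from distinct orbits, none of which has an all-ones row. No nontrivial linear combination of their functions $h_X$ is a linear function.

*Proof.* Suppose that $\sum_Xc_Xh_X$ is linear, with all $c_X\ne0$. Choose $X$ in the sum with the largest number $s$ of distinct columns, and let $V$ be the set of these columns. Note that $s\ge2$. We construct an edge of $P_X$ that no other matrix can cancel.

*Step 1: the edge.* Naddef and Pulleyblank [17] proved that the graph of a 0/1-polytope is a hypercube or Hamilton-connected. Hence we can write $V=\{v_1,\dots,v_s\}$ so that every $[v_j,v_{j+1}]$ is an edge of $\operatorname{conv}V$. Here and below, the successor $j+1$ of an index $j\le s$ is taken cyclically. For $s=2$, the same edge is used twice.

Arrange $X$ so that $X_j=v_j$ for $j\le s$. Choose $b_j$ with $\|b_j\|_1<1$ whose maximizers in $V$ are exactly $v_j$ and $v_{j+1}$. With $W=\operatorname{diag}(2^1,\dots,2^m)$, define

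$$
A_j=W(v_j+v_{j+1}-\mathbf 1)+b_j\quad(j\le s),\qquad A_j=2X_j-\mathbf 1\quad(j>s).
$$

The maximizers of $A_j$ in $V$ are $v_j$ and $v_{j+1}$ for $j\le s$, and $X_j$ alone for $j>s$. The arrangement $X$ is optimal in every column, so the same holds for every optimal arrangement. Such an arrangement agrees with $X$ in the columns $j>s$, and it uses each $v_j$ once in the first $s$ columns. It therefore equals $X$ or the cyclic shift $X'$ with $X'_j=v_{j+1}$ for $j\le s$. Thus $P_X^A=[X,X']$.

By Lemma 5, another matrix in the sum has two $A$-optimal arrangements $Y,Y'$ that form an edge and satisfy $Y-Y'=X-X'$. We show that $Y=X$, which is a contradiction.

*Step 2: $Y$ and $Y'$ are optimal in every column.* The matrices $Y$ and $Y'$ have the same multiset of columns. Hence the $s$ arcs $Y_j\to Y'_j$, $j\le s$, decompose into simple directed cycles.

Suppose that there is more than one cycle. Passing from $Y$ to $Y'$ on one cycle only, or on all other cycles only, gives two further arrangements with sum $Y+Y'$. This is impossible for an edge. So there is just one cycle, and $Y_1,\dots,Y_s$ are distinct. By the maximality of $s$, they form the set $V'$ of all columns of $Y$.

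Finding an optimal arrangement of $Y$ is a transportation problem between $[n]$ and $V'$. By complementary slackness, there is a function $\psi\colon V'\to\mathbb R$ such that, for every $j$, both $Y_j$ and $Y_j'$ maximize $A_j^\top v-\psi(v)$ over $V'$. For $j\le s$, we have

$$
A_j^\top(Y_j-Y'_j)=A_j^\top(v_j-v_{j+1})=0.
$$

So $\psi$ is constant along the cycle, and therefore

$$
Y_j\text{ and }Y_j'\text{ maximize }A_j^\top v\text{ over }v\in V',\qquad j\in[n]. \tag{4}
$$

*Step 3: the cycles coincide.* For $j\le s$, let $D_j$ be the set of rows in which $v_j$ and $v_{j+1}$ differ. Let $E_j$ be the set of rows in which $Y_j$ and $v_j$ differ. Since $Y_j-Y'_j=v_j-v_{j+1}$, the set $E_j$ is disjoint from $D_j$. It is also the set of rows in which $Y'_j$ and $v_{j+1}$ differ.

Put $w(E)=\sum_{i\in E}2^i$. By (4),

$$
0\le A_j^\top(Y'_j-Y_{j+1})=w(E_{j+1}\setminus D_j)-w(E_j)+b_j^\top(Y'_j-Y_{j+1}).
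$$

The last term is smaller than $1$, and the others are integers. Hence $w(E_j)\le w(E_{j+1})$ all around the cycle. As $w$ is injective, all $E_j$ equal one set $E$.

This set avoids every $D_j$. The rows in $E$ are thus constant in $X$, and hence zero. They are then all-ones rows of $Y$, so $E=\emptyset$. Consequently, $Y_j=X_j$ for $j\le s$ and $V'=V$. Finally, (4) gives $Y_j=X_j$ for $j>s$. ∎

*Proof of Theorem 7.* An all-ones row of $X$ contributes the corresponding row sum of $A$ to $h_X(A)$, and each row sum is itself some $h_X$. By Proposition 8, a basis of the span therefore consists of the $m$ row sums and one function for each nonzero orbit without all-ones rows. There are $\binom{n+2^{m-i}-1}{n}$ orbits in which $i$ prescribed rows are all-ones. Inclusion–exclusion yields the formula. ∎

**Several inequalities per pool.** One may hope to save variables by spending $r$ inequalities on each pool. A *strong $r$-aggregation* consists of a map $\zeta$ and affine functions $L_{A,1},\dots,L_{A,r}$ with two properties:

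- $\max_iL_{A,i}(\zeta(X))=h_X(A)$ for all binary $X$;
- $\max_iL_{A,i}(\bar\zeta)\ge\max_\pi\langle A,\pi(\bar X)\rangle$ for all $(\bar X,\bar\zeta)$ in the convex hull of the points $(X,\zeta(X))$.

The second property says that, with ideal linking constraints, the LP relaxation is at least as strong as that of the pool. For $r=1$, it follows from the first by convexity.

**Theorem 9.** Let $n=2s$ and $q=m-\lceil\log_2n\rceil\ge1$. Every strong $r$-aggregation for $\Pi_{m,n}$ with $d$ variables satisfies $r\ge2^s$ or $d\ge(2^q-1)/s$. In particular, $r+d\ge2^{n/2}$ for large even $m=n$.

*Proof.* Put $T=2^q$ and group the columns into $s$ pairs. We use $\lceil\log_2s\rceil$ label rows, one marker row, and $q$ digit rows.

For $\tau\in\{0,\dots,T-1\}^s$, define $X(\tau)$ as follows. Both columns of pair $j$ carry a binary label $\ell_j$, with distinct labels for distinct pairs. The first column has marker $1$ and the binary digits of $\tau_j$. The second column is zero outside the label rows.

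For $\lambda\in\{0,\dots,T-2\}^s$, define $A(\lambda)$ as follows. Both columns of pair $j$ equal $M(2\ell_j-\mathbf 1)$ on the label rows. The first column has $-\lambda_j$ in the marker row and $1,2,\dots,2^{q-1}$ in the digit rows. All other entries are zero.

For large $M$, an optimal arrangement can only swap columns within pairs. Hence, for a constant $\kappa$,

$$
h_{X(\tau)}(A(\lambda))=\kappa+\sum_{j=1}^s\max\{\tau_j-\lambda_j,0\}. \tag{5}
$$

Fix $\lambda$. For $J\subseteq[s]$, let $R_J$ consist of all $\tau$ with $\tau_j\ge\lambda_j$ for $j\in J$ and $\tau_j\le\lambda_j$ for $j\notin J$. On $R_J$, a single member of the pool attains (5). Apply the second property to the average of the points $(X(\tau),\zeta(X(\tau)))$, $\tau\in R_J$. It shows that the average of some $L_{A(\lambda),i}$ over $R_J$ is at least that of (5). This function never exceeds (5), so it equals (5) throughout $R_J$.

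If $r<2^s$, one function serves two sets $R_J$ and $R_{J'}$. Pick $j\in J\triangle J'$. Then $R_J\cup R_{J'}$ contains the grid line through $\lambda$ in direction $j$. On this line, $\max\{\tau_j-\lambda_j,0\}$ is therefore an affine function of $\zeta(X(\tau))$.

Some direction $j$ is picked for at least a fraction $1/s$ of all $\lambda$. Some line in this direction then contains at least $(T-1)/s$ such $\lambda$. Their functions have distinct kinks and are linearly independent modulo constants. Hence $d\ge(T-1)/s$. ∎

## 4 Transitive Symmetries

We now turn to (Q2) for groups that can map every variable to every other. A *section* of a group is a quotient of a subgroup. The *thickness* of $\Pi$ is the largest $t$ such that the alternating group $\mathcal A_t$ is a section of $\Pi$. It is at least $2$, as $\mathcal A_2$ is trivial. The letter $c$ denotes positive absolute constants, which may differ between statements. Logarithms are binary.

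**Theorem 10.** Let $n\ge2$, and let $\Pi\le\mathcal S_n$ be transitive with thickness $t$. Then

$$
\operatorname{agg}(\Pi)\ge\Bigl(2+\frac{t^2}{n}\Bigr)^{cn/t}.
$$

If $\Pi$ is primitive and does not contain $\mathcal A_n$, then $\operatorname{agg}(\Pi)\ge2^{cn}$.

The bound is optimal up to $c$. Let $t\ge5$, and assume that the quotients below are integers. For $t\ge\sqrt n$, the wreath product $\mathcal S_t\wr\mathcal S_{n/t}$ has $\binom{t+n/t}{t}$ orbits on the cube. For $t\le\sqrt n$, the wreath product of $\mathcal S_t\wr\mathcal S_t$ with a cyclic group of order $n/t^2$ has at most $4^{n/t}$ orbits. Both groups have thickness $t$, and both counts are at most $(2+t^2/n)^{2n/t}$.

**Corollary 11.** For a family of transitive groups $\Pi\le\mathcal S_n$, the following are equivalent.

1. $\operatorname{agg}(\Pi)$ is polynomially bounded in $n$.
2. The thickness of $\Pi$ is $\Omega(n)$.
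3. The variables can be partitioned into $O(1)$ matrices with $O(1)$ rows each, such that $\Pi$ contains every even column permutation of each single matrix.
4. $\Pi$ has an aggregation whose linking constraints form a binary linear system with polynomially many variables and constraints.

For the proof of Theorem 10, partition $[n]$ into $m\ge2$ blocks of size $k=n/m$ that $\Pi$ permutes primitively. If $\Pi$ is primitive, then $k=1$. Let $K\le\mathcal S_m$ be the group induced on the set of blocks. Let $H\le\mathcal S_k$ be the transitive group induced on a block by its stabilizer, and put $N=N(H)\ge k+1$.

This decomposition is also used in [2] to count orbits. Here we have to turn orbits into distinct breakpoints, and we give two constructions for doing so. In the first, filling one block forces the contents of all other blocks to shift.

**Lemma 12.** If some $g\in\Pi$ permutes $s\ge3$ blocks cyclically, then

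$$
\operatorname{agg}(\Pi)^2\ge\binom{N+s-3}{s-2}.
$$

*Proof.* Number these blocks so that $g(B_{j+1})=B_j$ for $j<s$ and $g(B_1)=B_s$. Identify $B_1$ with $[k]$, and identify $B_j$ with $B_1$ via $g^{j-1}$. Every element of $\Pi$ that maps $B_i$ to $B_j$ then does so by an element of $H$.

Choose $a\in\mathbb R^k$ with $a^\top\mathbf 1=0$ that takes distinct values on distinct binary vectors with equally many ones. Let $\mathcal C$ consist of the $a$-maximal member of each $H$-orbit on $\{0,1\}^k$. By transitivity, $a$ has average $0$ on each orbit, and only $0$ and $\mathbf 1$ form singleton orbits. Hence $a^\top v>0$ for all $v\in\mathcal C\setminus\{0,\mathbf 1\}$.

Let $w=(2^1,\dots,2^k)$. Consider the sequences $v_1,\dots,v_s\in\mathcal C$ with

$$
v_1=\mathbf 1,\qquad v_s=0,\qquad w^\top v_1\ge\dots\ge w^\top v_s.
$$

They correspond to the multisets of size $s-2$ in $\mathcal C$, so there are $\binom{N+s-3}{s-2}$ of them. Each defines a point $x=(v_1,\dots,v_s)$ that is zero outside $B_1,\dots,B_s$. Since $v_1$ is constant, $g(x)=(v_2,\dots,v_s,\mathbf 1)$.

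We maximize three objectives lexicographically over the orbit of $x$.

1. The objective $\alpha^1$ is $-1$ outside $B_1,\dots,B_s$ and $0$ inside. Its maximizers carry $H$-images of $v_1,\dots,v_s$ on these blocks, in some order.
2. The objective $\alpha^2$ equals $a$ on each of $B_1,\dots,B_{s-1}$ and is $0$ elsewhere. Its maximum is $\sum_ja^\top v_j$. The maximum is attained exactly when $B_s$ carries $0$ or $\mathbf 1$ and the other blocks carry the remaining $v_j$ themselves. Both $x$ and $g(x)$ qualify.
3. The last objective is $\alpha^3+\lambda u$. Here $\alpha^3$ equals $(s-j)w$ on $B_j$ and $0$ elsewhere, and $u$ is the indicator vector of $B_s$. Once the content of $B_s$ is fixed, the sorted order is the unique best one. The only candidates are thus $x$ and $g(x)$.

Since $u^\top x=0<u^\top g(x)$, the two candidates tie at some $\lambda_x$. Take $\alpha=M^2\alpha^1+M\alpha^2+\alpha^3$ with $M$ large. Then $P_x^{\alpha+\lambda_xu}=[x,g(x)]$ for each of the finitely many sequences. This persists, with slightly changed $\lambda_x$, when we perturb $\alpha$ to a generic vector.

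By Lemma 6, $\lambda_x$ determines $x-g(x)$. This vector lists the differences $v_j-v_{j+1}$, which determine the sequence. So the breakpoints $\lambda_x$ are distinct, and Lemma 6 gives the claim. ∎

The second construction is designed for small groups $K$. Let $U\subseteq[m]$, $g\in K$, and $\ell\ge1$. Consider sequences $U=U_0,U_1,\dots,U_r=gU$ of $K$-images of $U$ that are contained in $U\cup gU$. We say that $(U,g)$ *forces a jump of size $\ell$* if every such sequence has a step with $|U_{i-1}\setminus U_i|\ge\ell$.

**Lemma 13.** If $(U,g)$ forces a jump of size $\ell$, then

$$
\operatorname{agg}(\Pi)^2\ge (N-1)^\ell/|K|^2.
$$

If $k=1$, the orbit polytope of $U$ moreover has an edge whose ends differ in at least $\ell$ coordinates.

*Proof.* The *type* of a nonempty subset of a block is its $\Pi$-orbit. There are $N-1$ types, and each occurs in every block. For every map $\theta$ from $U$ to the types, choose a point $x_\theta$ that has type $\theta(j)$ in each block $j\in U$ and is zero elsewhere. The *block support* of a point is its set of nonzero blocks.

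Start from the vector that is $0$ on the blocks in $U$, $-1$ on those in $gU\setminus U$, and $-(n+1)$ elsewhere. Perturb each entry by less than $1/(2n)$ to obtain a generic $\alpha$. Let $u$ be $1$ on the blocks in $gU\setminus U$, $-1$ on those in $U\setminus gU$, and $0$ elsewhere.

For $\lambda\in[0,1]$, every maximizer of $\alpha+\lambda u$ in the orbit of $x_\theta$ has block support inside $U\cup gU$. This support equals $U$ at $\lambda=0$ and $gU$ at $\lambda=1$. Hence the jump occurs at some breakpoint $\lambda$, with edge $[y,y']$. Write $y=\pi(x_\theta)$ and $y'=\pi'(x_\theta)$, and let $\delta,\delta'\in K$ be induced by $\pi,\pi'$. Then $|\delta U\setminus\delta'U|\ge\ell$. This proves the second claim.

The triple $(\lambda,\delta,\delta')$ determines $y-y'$, which agrees with $y$ on the blocks in $\delta U\setminus\delta'U$. So the triple determines at least $\ell$ values of $\theta$, and it arises from at most $(N-1)^{|U|-\ell}$ maps. There are thus at least $(N-1)^\ell$ triples and at least $(N-1)^\ell/|K|^2$ breakpoints. Lemma 6 completes the proof. ∎

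We also need three facts about permutation groups, which are proved in Appendix A. Define

$$
\varphi(k,t)=\frac kt\log\Bigl(2+\frac{t^2}{k}\Bigr).
$$

This function decreases in $t$. Indeed, with $y=2+t^2/k$, its derivative has the sign of $2-4/y-\ln y$, which is at most $1-\ln4<0$.

**Lemma 14.** There are $\varepsilon>0$ and $m_0$ with the following property. Let $K\le\mathcal S_m$ be primitive, with $m\ge m_0$ and $\mathcal A_m\not\le K$. Then there is $g\in K$ such that $(U,g)$ forces a jump of size $\varepsilon m$ for at least half of all $U\subseteq[m]$.

**Lemma 15.** If $H\le\mathcal S_k$ is transitive with thickness at most $t$, then $\log N(H)\ge c\,\varphi(k,t)$.

**Lemma 16.** Let $n$ be large in terms of $C$, and let $\Pi\le\mathcal S_n$ be transitive with thickness $t\ge n/C$. Then the variables can be partitioned into matrices with $t$ columns, such that $\Pi$ contains every even column permutation of each single matrix.

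Finally, we use Maróti's bound [13]: a primitive group $K\le\mathcal S_m$ that does not contain $\mathcal A_m$ satisfies

$$
|K|\le50\,m^{\sqrt m}. \tag{6}
$$

*Proof of Theorem 10.* Fix a large constant $m_1\ge\max\{m_0,6\}$. We first prove

$$
\operatorname{agg}(\Pi)\ge N^{cm} \tag{7}
$$

under the assumption that $m<m_1$ or $\mathcal A_m\not\le K$.

*Case $m<m_1$.* A single block and an element that moves it force a jump of size $1$. Lemma 13 gives $N\le2|K|^2\operatorname{agg}(\Pi)^2$. Since $m$ and $|K|$ are bounded and $\operatorname{agg}(\Pi)\ge2$, this implies (7).

*Case $m\ge m_1$, $\mathcal A_m\not\le K$, and $k\ge2$.* Here $N\ge3$, so $N-1\ge\sqrt N$. Lemmas 13 and 14 give $\operatorname{agg}(\Pi)^2\ge N^{\varepsilon m/2}/|K|^2$. Together with (6), this implies (7).

*Case $m\ge m_1$, $\mathcal A_m\not\le K$, and $k=1$.* Here $N=2$. By the same lemmas, at least $2^{m-1}$ sets $U$ have an orbit polytope with an edge direction whose support has size at least $\varepsilon m$. Such a direction fixes the ends of the edge on its support. It therefore occurs for at most $|K|2^{m-\varepsilon m}$ sets $U$, and there are at least $2^{\varepsilon m-1}/|K|$ directions.

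Choose a basis among the $h_x$. By Lemma 5, every direction occurs in the polytope of a basis element. Each polytope has at most $|K|^2$ directions. Hence $\operatorname{agg}(\Pi)\ge2^{\varepsilon m-1}/|K|^3$, and (6) implies (7).

These cases prove the assertion on primitive groups. They also prove the main bound whenever (7) holds. Indeed, $H$ is a section of $\Pi$, so Lemma 15 applies to it, and $m\,\varphi(k,t)\ge\varphi(n,t)$.

It remains to treat $\mathcal A_m\le K$ with $m\ge m_1$. Then $m\le t$, and $K$ contains a cycle of length $s\in\{m-1,m\}$. Since $2(s-2)\ge m$, every multiset of size $m$ is the sum of two multisets of fixed sizes at most $s-2$. Lemma 12 therefore yields

$$
\operatorname{agg}(\Pi)^4\ge\binom{N+s-3}{s-2}^2\ge\binom{N+m-1}{m}. \tag{8}
$$

If $N\ge m^2$, the right-hand side is at least $(N/m)^m\ge N^{m/2}$, and (7) holds again.

Otherwise $N<t^2$. With $y=k/t$, Lemma 15 gives $y\log(2+t/y)=O(\log t)$. This implies $y=O(\log t)$, hence $\log(2+t/y)=\Omega(\log t)$, and hence $y=O(1)$. Thus $\mu:=\max\{k,m\}\le Ct$ for an absolute constant $C\ge1$. From (8) and $N\ge k+1$, we obtain

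$$
4\log\operatorname{agg}(\Pi)\ge\log\binom{k+m}{m}\ge\frac n\mu\log\Bigl(1+\frac{\mu^2}{n}\Bigr)\ge\frac{\varphi(n,\mu)}2\ge\frac{\varphi(n,Ct)}{2}\ge\frac{\varphi(n,t)}{2C}.
$$

This is the claimed bound. ∎

*Proof of Corollary 11.* Put $y=n/t$. Theorem 10 gives $\operatorname{agg}(\Pi)\ge n^{cy/3}$ if $y\le n^{1/3}$, and $\operatorname{agg}(\Pi)\ge2^{cn^{1/3}}$ otherwise. So statement 1 implies statement 2. Lemma 16 shows that 2 implies 3.

Assume 3. A binary matrix with boundedly many rows and sufficiently many columns has two equal columns. Even permutations then produce all its arrangements. For such a matrix, we record the number of occurrences of each column. For any other matrix, which has bounded size, we record its entries. The combined record takes polynomially many values and determines the $\Pi$-orbit of $x$. One indicator variable per record, linked as in (3), proves 4. Finally, 4 implies 1. ∎

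## 5 Applications

**Assignment problems.** Suppose that $n$ identical items are assigned to slots, and that cuts may involve $m$ given slots but not the remaining ones. Only matrices with columns in $\{0,e_1,\dots,e_m\}$ are then relevant. Their orbits correspond to the load vectors $\xi\in\mathbb Z_{\ge0}^m$ with $\sum_i\xi_i\le n$.

The loads $ne_i$ give the $m$ row sums, and Proposition 8 covers all other nonzero loads. An aggregation that is correct just on these matrices therefore needs exactly $\binom{n+m}{m}-1$ variables. For $m=1$, this is the size of (2). Cuts that couple two slots need $n(n+3)/2$ variables.

**Grids and networks.** Permuting both the rows and the columns of an unrestricted $m\times n$ matrix gives a transitive group of thickness $\max\{m,n,2\}$. By Corollary 11, a polynomial aggregation exists if and only if $\min\{m,n\}$ is bounded.

Relabeling the nodes of a complete graph on $p\ge5$ nodes acts primitively on its edges. Cuts in the edge variables therefore need $2^{\Omega(p^2)}$ shared variables.

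**Conflict cuts.** So far we have treated cuts that bound $z$. For a conflict cut $\sum_{j\in C}x_j\le|C|-1$, only the sign of the aggregated inequality matters, and the bounds above do not apply. An exponential obstruction nevertheless follows from a theorem of Razborov and Sherstov [18]. It states that the matrix of

$$
F(x,y)=\bigwedge_{i\in[n]}\bigvee_{j\in[n^2]}(x_{ij}\wedge y_{ij})
$$

has sign-rank $2^{\Omega(n)}$.

Take $n$ columns and $n^3$ rows indexed by the pairs $(i,j)$. Given $x$, let column $i$ have entry $1-x_{ij}$ in row $(i,j)$, and entry $1$ in all rows $(i',j)$ with $i'\ne i$. Given $y$, let $C$ consist of the positions of the first column in the rows with $y_{ij}=1$. The matrix satisfies the pool of $C$ if and only if $F(x,y)$ holds. If every such pool is one inequality in $d$ shared variables, then the sign-rank is at most $d+1$. Hence $d\ge2^{\Omega(n)}$.

### Conclusion

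The aggregation of Hojny and Roy uses the least possible number of variables, and only groups with the same orbits as theirs match it. Under column symmetries with a fixed number of rows, no aggregation is asymptotically smaller than a table of all orbits, although separation takes polynomial time. Among transitive groups, column symmetries with boundedly many rows are the only source of polynomial aggregations.

We have not classified the intransitive groups with polynomial aggregations. Applying Corollary 11 to each orbit of variables is not enough, because $\Pi_{m,n}$ induces a full symmetric group on every row. It also remains open whether Theorem 9 holds without the condition on the LP relaxation.

## A Proofs of the Group-Theoretic Lemmas

### A.1 Jumps in Primitive Groups

Let $\operatorname{fix}(\delta)$ denote the proportion of points fixed by a permutation $\delta$. We use the following consequence of [4, Corollary 2], which goes back to [12]. For a primitive group $K$, at least one of two statements holds:

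- every $\delta\in K\setminus\{1\}$ has $\operatorname{fix}(\delta)\le2/3$;
- $\mathcal A_p^r\le K\le\mathcal S_p\wr\mathcal S_r$, acting on the $r$-tuples of $q$-subsets of $[p]$, where $1\le q\le p/2$.

*Proof of Lemma 14.* Fix $g\in K$ for the moment, and let $U\subseteq[m]$ be uniformly random. For $\delta\in K$,

$$
\mathbb E\,|\delta U\setminus U|=\frac m4\bigl(1-\operatorname{fix}(\delta)\bigr),\qquad
\mathbb E\,|\delta U\setminus(U\cup gU)|\ge\frac m8\bigl(1-\operatorname{fix}(\delta)-\operatorname{fix}(g^{-1}\delta)\bigr). \tag{9}
$$

For the second bound, note that $\delta j$ is counted with probability at least $1/8$ whenever $j\notin\{\delta j,g^{-1}\delta j\}$.

Changing one element of $U$ changes either count by at most $3$. By the bounded differences inequality [14], a deviation of $m^{0.9}$ from the mean has probability at most $2\exp(-2m^{0.8}/9)$. For large $m$, a union bound with (6) shows that at least half of all $U$ have no such deviation for any $\delta\in K$. Call these sets *typical*. We now choose $g$ so that every typical set forces a large jump.

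In the second alternative above, $qr\ge2$ because $\mathcal A_m\not\le K$. An element outside $\mathcal S_p^r$ fixes a proportion of at most $1/\binom pq\le1/p$ of the tuples, since one entry of a fixed tuple determines another. A nontrivial element of $\mathcal S_p^r$ moves a proportion of at least $2^{-p}$.

Suppose first that the first alternative holds or that $p\le1000$. Then $\operatorname{fix}(\delta)\le1-2^{-1000}$ for all $\delta\ne1$. Take any $g\neq1$ and a typical $U$. For $\delta\ne\delta'$, (9) gives

$$
|\delta U\setminus\delta'U|=|(\delta')^{-1}\delta U\setminus U|\ge(2^{-1002}-o(1))\,m.
$$

In particular $gU\ne U$, and every step between distinct images is a jump of linear size.

Now let $p>1000$. Choose $\sigma\in\mathcal A_p$ without fixed points, and set $g=(\sigma,\dots,\sigma)$. We claim that for every $\delta\in K$ there is $f\in[0,1]$ with

$$
\operatorname{fix}(\delta)\le f^2+4/p,\qquad\operatorname{fix}(g^{-1}\delta)\le(1-f)^2+4/p. \tag{10}
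$$

This is clear for $\delta\notin\mathcal S_p^r$. Let $\delta=(\delta_1,\dots,\delta_r)$, where $\delta_i$ fixes a proportion $f_i$ of $[p]$. Then $\sigma^{-1}\delta_i$ fixes a proportion of at most $1-f_i$. If $q=1$, then $r\ge2$, and $f=(f_1+f_2)/2$ satisfies (10) by the AM–GM inequality.

If $q\ge2$, take $f=f_1$. It suffices to show that a permutation $\gamma$ fixing a proportion $f$ of $[p]$ fixes a proportion of at most $f^2+4/p$ of the $q$-sets. Draw $u_1,\dots,u_q$ from $[p]$ without replacement. Both $u_1$ and $u_2$ are fixed with probability at most $f^2$. If the drawn set is invariant and $u_1$ is moved, then $u_1$ is the unique element of $\gamma(R)\setminus R$, where $R=\{u_2,\dots,u_q\}$. This has probability at most $1/(p-q+1)\le2/p$. The same holds for $u_2$, which proves (10).

Let $U$ be typical and $\delta U\subseteq U\cup gU$. By (9),

$$
\operatorname{fix}(\delta)+\operatorname{fix}(g^{-1}\delta)\ge1-o(1).
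$$

With (10), this gives $\min\{f,1-f\}\le2f(1-f)\le8/p+o(1)\le0.01$ for large $m$. There are two possibilities.

- If $f\le0.01$, then $\operatorname{fix}(\delta)<0.005$, and $|\delta U\setminus U|\ge0.24m$.
- If $1-f\le0.01$, then $\operatorname{fix}(g^{-1}\delta)<0.005$. Hence $\operatorname{fix}(\delta)\ge0.99$, and $|\delta U\setminus U|\le0.01m$.

The identity falls under the second possibility and $g$ under the first. Every sequence from $U$ to $gU$ therefore has a step from the second to the first. At this step, $|U_{i-1}\setminus U_i|=|U_i\setminus U_{i-1}|\ge0.23m$. ∎

### A.2 Groups of Large Thickness

**Lemma 17.** Let $H\le\mathcal S_k$ be transitive with thickness $t>10\sqrt k$. Then $H\le\mathcal S_a\wr\mathcal S_t\wr\mathcal S_b$ for some $a,b$ with $k=atb$. That is, $H$ preserves a partition into $b$ *superblocks*, each consisting of $t$ blocks of size $a$.

*Proof.* A maximal chain of block systems embeds $H$ in an iterated wreath product of primitive groups $K_i$, each of which is a section of $H$. The simple section $\mathcal A_t$ is then a section of some $K_i$. Since

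$$
t!/2\ge(t/e)^t/2>50\,k^{\sqrt k},
$$

the bound (6) shows that this $K_i$ contains the alternating group of its degree. That degree is at least $t$, and it is at most $t$ by the definition of thickness. ∎

*Proof of Lemma 15.* Since $\varphi$ decreases in $t$, we may assume that the thickness equals $t$. Babai and Pyber [2, Theorem 1] show that $\log N(H)\ge ck/t'$ whenever $t'\ge4$ and $H$ has no alternating composition factor of degree greater than $t'$. Taking $t'=\max\{t,4\}$ proves the lemma for $t\le10\sqrt k$.

For larger $t$, we count the orbits of the wreath product in Lemma 17:

$$
N(H)\ge\frac1{b!}\binom{t+a}{a}^b\ge\Bigl(\frac{t}{ab}\Bigr)^{ab}=\Bigl(\frac{t^2}{k}\Bigr)^{k/t}\ge2^{\varphi(k,t)/2}.
$$

This proves the lemma. ∎

*Proof of Lemma 16.* We may assume that $t>\max\{20,C,10\sqrt n\}$ and $n<\binom t2$. We use two known facts for $t>20$.

- A nonsplit extension with quotient $\mathcal A_t$ has no faithful action on fewer than $t(t-1)$ points [9, Theorem 2.1]. Hence every subgroup of $\mathcal S_n$ with quotient $\mathcal A_t$ contains a copy of $\mathcal A_t$.
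- Every nontrivial transitive action of $\mathcal A_t$ on fewer than $\binom t2$ points is the natural action [6, Theorem 5.2A].

Choose a copy $T\le\Pi$ of $\mathcal A_t$ that moves as few points as possible. Apply Lemma 17 to $\Pi$, and note that $a,b\le C<t$. The group $T$ therefore preserves every superblock. On each superblock, it either acts trivially or induces $\mathcal A_t$ on the $t$ blocks. So the support of $T$ is a union of superblocks. The same holds for every conjugate $T'$ of $T$ in $\Pi$.

Suppose that the supports of $T$ and $T'$ intersect. The commutator subgroup $[T,T']$ acts trivially outside their intersection, and it induces $\mathcal A_t$ on the blocks of a common superblock. It thus contains a copy of $\mathcal A_t$ supported in the intersection. By minimality, the two supports are equal.

Since $\Pi$ is transitive, the supports of the conjugates of $T$ partition $[n]$. Each support is a union of natural orbits of one conjugate. Write these orbits as the rows of a matrix, with corresponding points in the same column. The conjugate then acts by the even column permutations of this matrix and fixes all other variables. ∎
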